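\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\journal{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\oQ}{\overline Q}
\newcommand{\oV}{\overline V}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\begin{frontmatter}
\title{When an Agent Encounters Unknown Unknowns:\\
A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learning agent can step into a state whose existence she did not suspect.
For this setting, Zhu, de Carvalho, Yang and He propose the algorithm UCBMQ-GA
and state the regret bound
$\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T)$.
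We give a short proof that also removes the last term. It works with observed
sums of squares in place of variances, and quotes only the inequalities of
Ville and Azuma--Hoeffding. One initial value in the algorithm needs a
correction. We prove that (1) the bound holds, with the original assumptions,
bonus and confidence level, once the averaged Q-value inherited by a new state
is replaced by its positive part; and (2) without a correction the stated bound
is false, as the regret can be of order $T/\log^2T$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A value-based reinforcement learning agent stores estimates for the states she
knows about, her \emph{aware domain}. A transition out of this domain leaves
her with no estimate to act on. Zhu et al.\ \cite{zhu} model such unknown
unknowns by an \emph{episodic Markov decision process with growing awareness}
(EMDP-GA). Their algorithm UCBMQ-GA fills in the missing estimates with
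averages, and otherwise runs the \emph{upper confidence bound momentum
Q-learning} (UCBMQ) of M\'enard et al.\ \cite{menard}. Their main theorem bounds
its regret by $\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T)$, for $S$
states, $A$ actions and $T$ episodes of length $H$.

The existing proof follows that of \cite{menard}, and most of its length goes
into conversions. The sample variance in the bonus is compared, in both
directions, with a true variance. This is compared with the variance of the
current policy's value. Visits are then exchanged for probabilities of visits,
so that the law of total variance applies.

This paper shows that all these conversions can be omitted. A sample variance
is the least mean squared distance from the data to a constant, and we use this
fact three times. First, a martingale inequality that holds for all constants
at once shows directly that the bonus is a two-sided confidence radius. Second,
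$n$ times the $n$th bonus is non-decreasing, so only the last bonus of each
state--action pair has to be estimated. Third, taking the constant to be
$V_h^*(s)$ bounds that bonus through the squared increments of $V^*$ along the
trajectory, whose expected sum telescopes. The resulting bound is
$\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA)$.

We do not prove the theorem for the algorithm exactly as printed in \cite{zhu},
because that statement is false. There, an untried action at a new state is
scored by $H$ plus an average of Q-estimates. Momentum can push this average
below $-H$, and the action is then never tried. We give a counterexample, and
prove the bound for every score that has the property claimed in the argument
of \cite{zhu}. Taking the positive part of the average is enough.

\section{Related Works}

\paragraph{Episodic Markov decision process (EMDP)}
Azar et al.\ obtain minimax regret with Bernstein bonuses and the law of total
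variance \cite{azar}. Jin et al.\ analyse Q-learning by a recursion that loses a
factor $1+1/H$ per time step \cite{jin}. M\'enard et al.\ add momentum and reach
$\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA)$ \cite{menard}. Their proof and its
adaptation in \cite{zhu} are the closest to ours, and the only analyses of these
two algorithms that we know. We keep from them the unfolded updates, the
induction for optimism, the recursion over time steps, and the idea of charging
the momentum to the error at the next step. Sharper bounds are known for other
algorithms \cite{settling,lee,zamir}.

\paragraph{Empirical Bernstein inequalities and total variance}
Maurer and Pontil give sample-variance bounds for independent data
\cite{maurer}. Wintenberger \cite{wintenberger} obtains a martingale bound from
the inequality $\log(1+z)\ge z-z^2$ of Cesa-Bianchi et al.\ \cite{cesa}, and
Howard et al.\ centre the squares at predictable points \cite{howard}. Our
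Lemma~\ref{lem:conc} is this method with a union bound over the centre.
Lemma~\ref{lem:qv} is the classical estimate for the quadratic variation of a
bounded submartingale. Related bounds on total variance appear in
\cite{mvp,lee,chen}, and Zanette and Brunskill compare standard deviations by
the triangle inequality \cite{zanette}. Our contribution is the way these tools
are combined.

\paragraph{Awareness}
Halpern et al.\ study Markov decision processes with actions of which the agent
is unaware \cite{halpern}, and Innes and Lascarides treat unawareness in
factored models \cite{innes}. The model, the homeland condition and the
algorithm studied here are due to Zhu et al.\ \cite{zhu}.

\section{Notations and Preliminaries}

\paragraph{Episodic Markov decision process (EMDP)}
The state space $\cS$ and action space $\mathcal A$ have sizes $S$ and $A$.
Every episode $t\in[T]=\{1,\dots,T\}$ starts at $s_1$. At step $h\in[H]$ the
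agent plays $a_h^t=\pi_h^t(s_h^t)$, receives $r_h(s_h^t,a_h^t)$, and moves to
$s_{h+1}^t\sim p_h(\cdot\,|\,s_h^t,a_h^t)$. Rewards lie in $[0,1]$, a
normalisation that is explicit in \cite{menard} and implicit in \cite{zhu}.
Throughout, $T>3$, $\delta\in(0,1)$, and
\[
L=\log T>1,\qquad \zeta=\log\frac{96eHSA(2T+1)}{\delta}>1 .
\]

\paragraph{Value functions and regret}
We write $V_h^\pi$ for the value function of a policy, and $V_h^*,Q_h^*$ for the
optimal value functions. They lie in $[0,H]$ and vanish at $h=H+1$. The regret
is $\mathcal R^T=\sum_{t=1}^T(V_1^*-V_1^{\pi^t})(s_1)$.

\paragraph{Martingale inequalities}
By Ville's inequality \cite{ville}, a nonnegative supermartingale started at $1$
ever exceeds $e^\zeta$ with probability at most $e^{-\zeta}$. By the
Azuma--Hoeffding inequality \cite{hoeffding,azuma}, if $Z_1,\dots,Z_k$ are
adapted to $(\cF_i)$ and lie in a fixed interval of length $b$, then
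$\sum_i(Z_i-\E[Z_i|\cF_{i-1}])>b\sqrt{k\zeta/2}$ has probability at most
$e^{-\zeta}$.

\section{Growing Awareness}

\subsection{Episodic Markov Decision Processes with Growing Awareness}

The aware domain starts as a set $\cS_0\ni s_1$ and grows by
$\cS_t=\cS_{t-1}\cup\{s_1^t,\dots,s_H^t\}$. Let $\avg_t f$ be the mean of $f$
over $\cS_t$. \emph{Noninformative value expansion} (NIVE) extends a function on
$\cS_t$ by giving it the value $\avg_t f$ at all other states.

\paragraph{Homeland condition}
Let $\cH$ be the event that, for all $t\in[T]$, $h$, $a$ and $s\notin\cS_t$,
\[
Q_h^*(s,a)\le\avg_t Q_h^*(\cdot,a),\qquad V_h^*(s)\le\avg_t V_h^* .
\]
The assumption of \cite{zhu} is that $\PP(\cH)\ge1-2\delta/3$.

\subsection{Learning an Agent with Growing Awareness}

UCBMQ-GA maintains an estimate $Q_h^t$, an upper bound $\oV_h^t$, a bias-value
function $V_{h,s,a}^t$ for each triple $(h,s,a)$, and a score $\oQ_h^t$ for
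choosing actions, which we call the \emph{index}.

\paragraph{(0) Initialisation}
On $\cS_0$, set $Q_h^0=0$ and $\oQ_h^0=\oV_h^0=V_{h,s,a}^0=H$. At all times,
$\oV_{H+1}^t=0$.

\paragraph{(1) Decision making}
The action $\pi_h^t(s)$ maximises $\oQ_h^{t-1}(s,a)$ if $s\in\cS_{t-1}$, and
$\avg_{t-1}Q_h^{t-1}(\cdot,a)$ otherwise. Ties are settled before the episode.

\paragraph{(2) Expansion}
After the episode, NIVE extends $Q_h^{t-1}$, $\oV_h^{t-1}$ and
$V_{h,s,a}^{t-1}$ from $\cS_{t-1}$ to $\cS_t$, in each state argument.

\paragraph{(3) Updating value functions}
Only visited triples change their estimate and bias-value function, so we number
these by visits. Fix $(h,s,a)$, and write $r=r_h(s,a)$ and
$pf=\sum_y p_h(y|s,a)f(y)$. If its $n$th visit is in episode $t_n$, put
\[
y_n=s_{h+1}^{t_n},\qquad f_n=\oV_{h+1}^{t_n-1},\qquad
q_n=Q_h^{t_n}(s,a),\qquad g_n=V_{h,s,a}^{t_n}.
\]
With the learning and momentum rates of \cite{zhu} substituted, the updates are
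\begin{gather}
q_n=\frac{n-1}{n}\,q_{n-1}+\frac{r+(f_n-m_n)(y_n)}{n},\qquad
m_n=\frac{H(n-1)}{H+n}\,(g_{n-1}-f_n),\label{eq:q}\\
g_n=\frac{H+1}{H+n}\,f_n+\frac{n-1}{H+n}\,g_{n-1}.\label{eq:g}
\end{gather}
The values $q_0,g_0$ held before the first visit have coefficient zero. Until the
next visit, the index is $q_n+\beta_n$, where the bonus is given by
\begin{equation}\label{eq:bonus}
\begin{gathered}
n\beta_n=2\sqrt{\zeta nW_n}+53H^3\zeta L+\frac1{HL}\sum_{i\le n}m_i(y_i),\\
nW_n=\min_{c\in\mathbb R}\sum_{i\le n}\big(f_i(y_i)-c\big)^2 .
\end{gathered}
\end{equation}
Thus $W_n$ is the sample variance.\footnote{This is the definition in
\cite{menard} and in the proofs of \cite{zhu}. The description of the algorithm
in \cite{zhu} has running counts in the denominators, which we read as a
misprint. The proof of Theorem~\ref{thm:counter} is valid for either version.}
Finally, for $s\in\cS_t$, the value $\oV_h^t(s)$ is $\max_a\oQ_h^t(s,a)$ clipped
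to $[0,\oV_h^{t-1}(s)]$.

\subsection{Untried Actions at Newly Aware States}

An action not yet tried at $(h,s)$ keeps its initial index, which is $H$ for
$s\in\cS_0$. For a state discovered in episode $t$, call this index $I_h(s,a)$.
We consider three choices:
\begin{align}
I_h(s,a)&=H+\avg_{t-1}Q_h^{t-1}(\cdot,a),\tag{I0}\label{I0}\\
I_h(s,a)&=H+\max\{0,\avg_{t-1}Q_h^{t-1}(\cdot,a)\},\tag{I1}\label{I1}\\
I_h(s,a)&=\avg_{t-1}\oQ_h^{t-1}(\cdot,a).\tag{I2}\label{I2}
\end{align}
The rule printed in \cite{zhu} is \eqref{I0}, while \eqref{I2} is NIVE applied to
the index itself. The proof of optimism in \cite{zhu} asserts that \eqref{I0} is
at least \eqref{I2}. This requires the average bonus to be at most $H$, whereas
$\beta_1=53H^3\zeta L$. We need less than that assertion. Let $\cI$ be the event
that, whenever a state $s$ is discovered in an episode $t$,
\begin{equation}\label{eq:I}
I_h(s,a)\ge\min\big\{Q_h^*(s,a),\ \avg_{t-1}\oQ_h^{t-1}(\cdot,a)\big\}
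\quad\text{for all }h,a .
\end{equation}
Both \eqref{I1} and \eqref{I2} guarantee \eqref{eq:I}, the former because
$Q_h^*\le H$.

\section{Theoretical Analysis}

\subsection{Regret of Learning Unknown Unknowns}

The main result is proved in \ref{app:main}, from the lemmas in
\ref{app:prelim}, \ref{app:conc} and \ref{app:opt}.

\begin{theorem}\label{thm:main}
Assume the homeland condition. Run UCBMQ-GA with \eqref{I1}, with \eqref{I2}, or
with any other rule that guarantees \eqref{eq:I}. With probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\mathcal R^T\le e^6\Big(23L\sqrt{\zeta H^3SAT}+237\,\zeta L^2H^4SA\Big).
\end{equation}
For an arbitrary rule, including \eqref{I0}, the probability that $\cI$ holds and
\eqref{eq:main} fails is at most $\delta$.
\end{theorem}

\begin{remark}
The right side is $\tilde{\mathcal O}(\sqrt{H^3SAT}+H^4SA)$, which is the bound
of \cite[Theorem~1]{zhu} without the term $H^2S\sqrt T$.
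\end{remark}

\begin{remark}
If $\cS_0=\cS$, then $\cH$ and $\cI$ hold trivially and the algorithm is UCBMQ
with threshold $\zeta$. So we also obtain a short proof of the regret bound of
\cite{menard}.
\end{remark}

\paragraph{Comparison with the existing proof}
Table~\ref{tab} lists what the two arguments use. We quote no lemma from
\cite{zhu} or \cite{menard}.

\begin{table}[t]
\caption{Comparison of the Two Proofs}\label{tab}
\centering\small
\begin{tabular}{lcc}
\toprule
Ingredient & Zhu et al.\ \cite{zhu} & This paper\\
\midrule
Kinds of concentration event & 7 & 3\\
Comparison of sample and true variances & both directions & none\\
Passage from visits to their probabilities & both directions & none\\
Estimates on products of learning rates & needed & none\\
Lemmas quoted from \cite{menard} & 5 & 0\\
Factor lost in the recursion over $h$ & $e^{167}$ & $e^6$\\
\bottomrule
\end{tabular}
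\end{table}

\paragraph{Proof sketch}
One martingale per triple gives $|q_n-r-pg_n|\le\beta_n$, and optimism follows.
Four steps remain.

\paragraph{Step 1: Sum over the visits to one triple}
Since $g_n=f_n+m_n/H$, the error at step $h$ is at most the expected error at step
$h+1$, plus the expected momentum divided by $H$, plus two bonuses.

\paragraph{Step 2: Upper bound the bonuses}
We pass to the last bonus and take $c=V_h^*(s)$ in \eqref{eq:bonus}.

\paragraph{Step 3: Absorb the momentum}
The total momentum is at most the total error at step $h+1$.

\paragraph{Step 4: Upper bound the regret}
The recursion over $h$ telescopes and leaves a single martingale.

\subsection{Necessity of a Correction}

The first claim of Theorem~\ref{thm:main} does not extend to \eqref{I0}. The proof
is in \ref{app:counter}.

\begin{theorem}\label{thm:counter}
There are absolute constants $\delta\in(0,1)$ and $\kappa>0$ with the following
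property. For every large $T$, there is an EMDP-GA with $H=24$, $S=26$, $A=2$ and
$\PP(\cH)=1$, on which UCBMQ-GA with \eqref{I0} has
$\mathcal R^T\ge\kappa T/\log^2T$ with probability greater than $\delta$.
\end{theorem}

\begin{remark}
Since $H,S,A,\delta$ are fixed, \cite[Theorem~1]{zhu} read literally would give
$\tilde{\mathcal O}(\sqrt T)$ here. Our $\delta$ is extremely small, and we do not
determine whether \eqref{I0} can also fail for moderate $\delta$.
\end{remark}

\section{Conclusion}

The regret of momentum Q-learning can be bounded without converting its sample
variances into true variances. Under the homeland condition, growing awareness
adds nothing to the bound, provided that untried actions start with an optimistic
index.

\paragraph{Applicability}
The homeland condition enters only in Lemma~\ref{lem:opt}. Any other assumption
that keeps the expanded upper bounds optimistic gives the same regret.

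\appendix

\section{Additional Notations and Preliminaries}\label{app:prelim}

We extend $\oV_h^t$, $\oQ_h^t(\cdot,a)$ and $V_{h,s,a}^t(\cdot)$ from $\cS_t$ to all
of $\cS$ by NIVE. Then $f_n$ and $m_n$ are functions on $\cS$ that depend only on
the episodes before $t_n$.

\begin{lemma}\label{lem:id}
On all of $\cS$ we have $0\le\oV_h^t\le\oV_h^{t-1}\le H$. For every visit $n$ to a
triple,
\begin{gather}
n(q_n-r)=\sum_{i\le n}(f_i-m_i)(y_i),\qquad
ng_n=\sum_{i\le n}(f_i-m_i),\label{eq:sum}\\
g_n=f_n+m_n/H,\qquad 0\le m_n\le H^2.\label{eq:m}
\end{gather}
\end{lemma}

\begin{proof}
NIVE is linear and preserves order and constants. Appending copies of the mean to
a list does not change its mean. Hence a function extended from $\cS_{t-1}$ is
unchanged if we restrict it to $\cS_t$ and extend it again. So the clipping
inequalities and \eqref{eq:g}, imposed on the current aware domain, hold on $\cS$,
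and $g_n$ does not change between visits.

By \eqref{eq:g} and the definition of $m_n$, we have $g_n=f_n+m_n/H$ and
$ng_n=(n-1)g_{n-1}+f_n-m_n$. Summing the latter, and likewise $n$ times
\eqref{eq:q}, gives \eqref{eq:sum}. Finally, $g_n$ is a convex combination of
$f_1\ge\dots\ge f_n$, so $0\le g_n-f_n\le H$.
\end{proof}

\section{Concentration Events}\label{app:conc}

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_T$ be adapted to $(\cF_i)$ and lie in a fixed interval of length
$b$, and let $\mu_i=\E[X_i|\cF_{i-1}]$. With probability at least $1-8Te^{-\zeta}$,
for all $n\le T$ and all $c\in\mathbb R$,
\[
\Big|\sum_{i\le n}(X_i-\mu_i)\Big|\le2\sqrt{\zeta v_n(c)}+4b\zeta,
\qquad v_n(c)=\sum_{i\le n}(X_i-c)^2 .
\]
\end{lemma}

\begin{proof}
We may take the interval to be $[0,1]$. Put $k=\lceil\sqrt T\rceil$, and fix
$c\in\{1/k,2/k,\dots,1\}$ and $\lambda=\pm1/(2j)$ with $j\in[k]$. Since
$e^{z-z^2}\le1+z$ for $|z|\le1/2$,
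\[
\E\big[e^{\lambda(X_i-c)-\lambda^2(X_i-c)^2}\,\big|\,\cF_{i-1}\big]
\le1+\lambda(\mu_i-c)\le e^{\lambda(\mu_i-c)} .
\]
So $\exp\big(\lambda\sum_{i\le n}(X_i-\mu_i)-\lambda^2v_n(c)\big)$ is a
supermartingale. Apply Ville's inequality to each of the $2k^2\le8T$ pairs
$(c,\lambda)$. With the stated probability, for all $n$, $j$ and grid points $c$,
\[
\Big|\sum_{i\le n}(X_i-\mu_i)\Big|\le\frac{v_n(c)}{2j}+2j\zeta .
\]
As $v_n(c)\le T$, we can take $j=\lfloor\frac12\sqrt{v_n(c)/\zeta}\rfloor+1\le k$.
The right side is then at most $2\sqrt{\zeta v_n(c)}+2\zeta$. The minimiser of $v_n$
over $\mathbb R$ lies in $[0,1]$. Rounding it to the grid increases $\sqrt{v_n}$ by
at most $\sqrt n/k\le1$, which costs a further $2\sqrt\zeta\le2\zeta$.
\end{proof}

Let $\cE$ be the event that $|q_n-r-pg_n|\le\beta_n$ at every visit to every triple.
On $\cE$, the index of a tried action satisfies
\begin{equation}\label{eq:sandwich}
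0\le r+pg_n\le q_n+\beta_n\le r+pg_n+2\beta_n .
\end{equation}

\begin{lemma}\label{lem:E}
Whatever the initial indices, $\PP(\cE)\ge1-\delta/24$.
\end{lemma}

\begin{proof}
Fix a triple. Let $X_i=(f_i-m_i)(y_i)\in[-H^2,H^2]$, and let $\cF_{i-1}$ be the
history just before $y_i$ is drawn, so that $\mu_i=p(f_i-m_i)$. If there is no $i$th
visit, take the whole history and $X_i=0$. Use \eqref{eq:sum} and
Lemma~\ref{lem:conc}, with $c$ the minimiser in \eqref{eq:bonus}. The Euclidean
triangle inequality and $m_i^2\le H^2m_i$ give
\begin{align*}
n|q_n-r-pg_n|
&\le2\sqrt{\zeta nW_n}+2\Big(\zeta H^2\sum_{i\le n}m_i(y_i)\Big)^{1/2}+8H^2\zeta\\
&\le2\sqrt{\zeta nW_n}+\frac1{HL}\sum_{i\le n}m_i(y_i)+H^3\zeta L+8H^2\zeta
\le n\beta_n ,
\end{align*}
where we used $2\sqrt{xy}\le x+y$. Over all triples, the failure probability is at
most $8HSATe^{-\zeta}\le\delta/24$.
\end{proof}

\begin{lemma}\label{lem:qv}
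Let $J=\sum_{t,h}\big(V_{h+1}^*(s_{h+1}^t)-V_h^*(s_h^t)\big)^2$. With probability at
least $1-e^{-\zeta}$, we have $\sqrt J\le H\sqrt T+H^2\sqrt\zeta$.
\end{lemma}

\begin{proof}
Condition on the episodes before $t$. By the Bellman optimality equation and
$r_h\ge0$, the sequence $z_h=H-V_h^*(s_h^t)\in[0,H]$ is a submartingale. Therefore
\[
\E\sum_h(z_{h+1}-z_h)^2
=\E\Big[z_{H+1}^2-z_1^2-2\sum_hz_h(z_{h+1}-z_h)\Big]\le H^2 .
\]
Each episode contributes between $0$ and $H^3$ to $J$. By Azuma--Hoeffding, with the
stated probability,
$J\le H^2T+H^3\sqrt{T\zeta/2}\le(H\sqrt T+H^2\sqrt\zeta)^2$.
\end{proof}

\section{Optimism}\label{app:opt}

\begin{lemma}\label{lem:opt}
On $\cE\cap\cH\cap\cI$, we have $\oQ_h^t\ge Q_h^*$ and $\oV_h^t\ge V_h^*$ everywhere,
for all $t$ and $h$.
\end{lemma}

\begin{proof}
We use induction on $t$. At $t=0$ both functions equal $H$, and
$\oV_{H+1}^t=V_{H+1}^*$ always. Let $t\ge1$ and $s\in\cS_t$. An action tried $n\ge1$
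times has $g_n\ge f_n\ge V_{h+1}^*$, by \eqref{eq:m} and the induction hypothesis. Its
index is thus at least $Q_h^*(s,a)$ by \eqref{eq:sandwich}. An untried action has
index $H$ or $I_h(s,a)$, and the latter is at least $Q_h^*(s,a)$ by \eqref{eq:I} and
the induction hypothesis. Since also $\oV_h^{t-1}\ge V_h^*$, clipping gives
$\oV_h^t(s)\ge V_h^*(s)$. For $s\notin\cS_t$, average both inequalities over $\cS_t$
and use $\cH$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
It suffices to prove the last claim, so we work on $\cE\cap\cH\cap\cI$. Define
\[
d_h^t=\oV_h^{t-1}-V_h^{\pi^t},\qquad R_h=\sum_{t=1}^Td_h^t(s_h^t).
\]
Then $R_{H+1}=0$, and $\mathcal R^T\le R_1$ by Lemma~\ref{lem:opt}. In Steps 1--3 we
fix a triple $(h,s,a)$ with $N\ge1$ visits in total, and sums run over $n\in[N]$. Put
$d_n=d_{h+1}^{t_n}$ and $J_{h,s,a}=\sum_n(V_{h+1}^*(y_n)-V_h^*(s))^2$. By
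Lemma~\ref{lem:opt},
\begin{equation}\label{eq:d}
0\le f_n-V_{h+1}^*\le d_n\le H .
\end{equation}

\medskip\noindent\textbf{Step 1: Sum over the visits to one triple.}
At the first visit, $\oV_h^{t_1-1}(s)\le H$. At visit $n+1$, the state is in the
aware domain and $a$ has the largest index, so \eqref{eq:sandwich} gives
$\oV_h^{t_{n+1}-1}(s)\le r+pg_n+2\beta_n$. Sum these bounds, adding the nonnegative
term for $n=N$, and subtract $V_h^{\pi^{t_n}}(s)=r+p(f_n-d_n)$ for each $n$. By
\eqref{eq:m},
\begin{equation}\label{eq:step1}
\sum_nd_h^{t_n}(s)\le H+\sum_np\Big(d_n+\frac{m_n}H\Big)+2\sum_n\beta_n .
\end{equation}

\medskip\noindent\textbf{Step 2: Upper bound the bonuses.}
Each term of $n\beta_n$ in \eqref{eq:bonus} is non-decreasing in $n$, and
$\sum_n1/n\le1+L\le2L$. Hence $2\sum_n\beta_n\le4L\cdot N\beta_N$. Take $c=V_h^*(s)$ in
\eqref{eq:bonus}. The triangle inequality and \eqref{eq:d} give
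\[
\sqrt{NW_N}\le\sqrt{J_{h,s,a}}+\sqrt{HD},\qquad D=\sum_nd_n(y_n).
\]
Since $8L\sqrt{\zeta HD}\le D/H+16\zeta L^2H^2$, we obtain
\begin{equation}\label{eq:step2}
2\sum_n\beta_n\le8L\sqrt{\zeta J_{h,s,a}}+\frac1H\sum_n(d_n+4m_n)(y_n)
+228\,\zeta L^2H^3 .
\end{equation}

\medskip\noindent\textbf{Step 3: Absorb the momentum.}
By \eqref{eq:sum}, \eqref{eq:d} and $g_N\ge f_N\ge V_{h+1}^*$, we have pointwise
\[
\sum_nm_n=\sum_n(f_n-g_N)\le\sum_nd_n .
\]
Insert \eqref{eq:step2} in \eqref{eq:step1}, and add $\frac5H\sum_np(d_n-m_n)\ge0$ to
the right side. With $\phi_n=\frac4Hm_n-(1+\frac5H)d_n$, the result is
\begin{equation}\label{eq:step3}
\begin{split}
\sum_nd_h^{t_n}(s)\le{}&\Big(1+\frac6H\Big)\sum_nd_n(y_n)
+\sum_n\big(\phi_n(y_n)-p\phi_n\big)\\
&+8L\sqrt{\zeta J_{h,s,a}}+229\,\zeta L^2H^3 .
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 4: Upper bound the regret.}
Let $\xi_h^t$ be the term $\phi_n(y_n)-p\phi_n$ of the visit made at step $h$ of
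episode $t$. Summing \eqref{eq:step3} over $(s,a)$ gives
\[
R_h\le\Big(1+\frac6H\Big)R_{h+1}+\sum_t\xi_h^t
+8L\sum_{s,a}\sqrt{\zeta J_{h,s,a}}+229\,\zeta L^2H^3SA .
\]
Multiply by $w_h=(1+6/H)^{h-1}\le e^6$ and sum over $h$. The $J_{h,s,a}$ add up to
$J$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:step4}
R_1\le\sum_{t,h}w_h\xi_h^t
+e^6\Big(8L\sqrt{\zeta HSAJ}+229\,\zeta L^2H^4SA\Big).
\end{equation}
On the whole probability space, $\phi_n$ is determined before $y_n$ is drawn, and
$|\phi_n|\le10H$ because $|d_n|\le H$ and $0\le m_n\le H^2$. Apply Azuma--Hoeffding to
the $HT$ variables $w_h\phi_n(y_n)$ in chronological order. Except with probability
$e^{-\zeta}$, the first sum in \eqref{eq:step4} is at most $15e^6\sqrt{\zeta H^3T}$.
Except with probability $e^{-\zeta}$, Lemma~\ref{lem:qv} gives
$\sqrt{\zeta HSAJ}\le\sqrt{\zeta H^3SAT}+\zeta\sqrt{H^5SA}$. Substituting both bounds
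proves \eqref{eq:main}. The failure probabilities of $\cH$, $\cE$ and these two bounds
sum to at most $2\delta/3+\delta/24+2e^{-\zeta}\le\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

Theorem~\ref{thm:main} does not depend on this appendix. We arrange that each visit
to a rare state is followed by a state whose upper bound has just dropped. Momentum
then makes the estimates at the rare states very negative, and a new state inherits
their average.

\begin{proof}
\textbf{Step 1: The environment.}
Let $H=24$, $A=2$, $\cS_0=\{0,1,\dots,24\}$, $\cS=\cS_0\cup\{u\}$ and $s_1=0$. Put
\[
B=53H^3\zeta L,\qquad K=\lceil B/H\rceil,\qquad K_j=10^jK,\qquad\tau=8K_{24}.
\]
For fixed $\delta$, both $K$ and $\tau$ are of order $\log^2T$. Transitions ignore the
current state and action. The state at step $23$ is each of $1,\dots,24,u$ with
probability $1/\tau$. The state at step $24$ is $j\in[24]$ with probability $10^{-j}$.
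In all other cases the state is $0$. Rewards are $1$ at step $23$ and $0$ elsewhere,
except that $r_{23}(u,a^\circ)=0$ for one action $a^\circ$, chosen below. Each $Q_h^*$
is constant, apart from the smaller value $Q_{23}^*(u,a^\circ)$, so $\cH$ always holds.

\medskip\noindent\textbf{Step 2: An event of constant probability.}
For $j\in[24]$, call the episodes in $(6K_j,7K_j]$ the $j$th window. Let $F$ be the
event that the nonzero states at step $23$ of the first $\tau$ episodes are exactly the
following. Each $i\in[24]$ occurs once in each window $j$, and is followed there by
state $j$. The state $u$ occurs once, in $(7K_{24},\tau]$. As $T\to\infty$,
\[
\PP(F)=\frac18\Big(1-\frac{25}\tau\Big)^{\tau-577}
\prod_{j=1}^{24}\prod_{l=0}^{23}\frac{K_j-l}{10^j\tau}
\longrightarrow\rho=\frac{e^{-25}}{8\,(8\cdot10^{24})^{576}} .
\]
The limit does not depend on $\delta$, and we set $\delta=\rho/4$. Let $G$ be the event
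that each $j\in[24]$ occurs at step $24$ fewer than $K$ times in the first $7K_{j-1}$
episodes, and more than $4K$ times in the first $6K_j$. These counts are binomial with
means $0.7K$ and $6K$, so $\PP(G)\to1$ by Chebyshev's inequality. Assume
$F\cap G\cap\cE$ from now on.

\medskip\noindent\textbf{Step 3: The estimates become negative.}
At step $24$ and state $j$, an untried action has index $H$, and an action tried $n$
times has index $B/n$. So $\oV_{24}^t(j)=24$ while $j$ has had fewer than $K$ visits at
this step. After more than $4K$ visits, some action has been selected with index
$B/(2K)\le12$, so $\oV_{24}^t(j)\le12$. By $G$, the first case covers all windows before
the $j$th, and the second holds when the $j$th begins.

Now fix $i\in[24]$ at step $23$. After $n\le24$ plays, the action first chosen there has
index at least $-H^2+B/24>H$. It is therefore used on all $24$ visits, and the other
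action keeps the estimate $0$. For the chosen action, $y_j=j$, $f_j(j)\le12$, and
$f_l(j)=24$ for $l<j$. Hence $g_{j-1}(j)=24$ for $j\ge2$, and \eqref{eq:q} gives
$m_j(j)\ge6(j-1)$ for all $j\in[24]$. By \eqref{eq:sum},
\[
q_{24}\le1+12-\frac1{24}\sum_{j=1}^{24}6(j-1)=-56 .
\]
At state $0$ both estimates are at most $25$, again by \eqref{eq:sum}. So in the episode
$t$ in which $u$ appears,
\[
\sum_a\avg_{t-1}Q_{23}^{t-1}(\cdot,a)\le\frac{50-24\cdot56}{25}<-2H .
\]

\medskip\noindent\textbf{Step 4: Lower bound the regret.}
At $u$ the agent first plays an action $a'$ with the larger average. The other action
has average below $-H$, so \eqref{I0} gives it a negative index. By
\eqref{eq:sandwich}, the index of $a'$ stays nonnegative. Every later policy therefore
plays $a'$ at $u$ in step $23$.

Neither the sequence of states nor $a'$ depends on which action is $a^\circ$. For one of
the two choices, Lemma~\ref{lem:E} thus gives
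\[
\PP\big(F\cap G\cap\cE\cap\{a'=a^\circ\}\big)
\ge\frac{\PP(F\cap G)}2-\frac\delta{24}>\delta
\]
for large $T$. On this event every episode after $\tau$ has regret $1/\tau$. Hence
$\mathcal R^T\ge T/\tau-1$, which is of order $T/\log^2T$.
\end{proof}

\end{document}
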